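# LOWER BOUNDS FOR MAX-MIN RESOURCE SHARING BY FULLY CORRECTIVE POTENTIAL METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic potential algorithm of Grigoriadis, Khachiyan, Porkolab and Villavicencio solves max-min resource sharing with $M$ constraints to relative accuracy $\varepsilon$ in $O(M(\varepsilon^{-2}+\ln M))$ coordination steps. We show that, for small $\varepsilon$ and $M\ge1/\varepsilon$, the term $M\varepsilon^{-2}$ cannot be reduced by reoptimizing exactly over all previous block solutions, whichever symmetric concave potential is used and however it is changed between steps. The bound holds for every fully corrective coordinator that never prices a better supplied resource above a scarcer one. It uses an exact block solver with adversarial tie-breaking. The logarithmic potential is optimal in this class: it takes $O(M\varepsilon^{-2})$ steps. Exponential prices in the same class require $M^{\Omega(1/\varepsilon)}$ steps for small $\varepsilon$ and $M\ge\varepsilon^{-3}$. We also prove an $\Omega(M\varepsilon^{-2})$ bound, for small $\varepsilon$, for the original algorithm.

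**AMS subject classification.** 68Q25, 90C05, 90C06, 90C25, 90C60.

**Key words.** Column generation; Coordination complexity; Covering problem; Lagrangian decomposition; Logarithmic potential; Lower bound; Resource sharing

## 1. Introduction.

Let $B$ be a nonempty convex compact set and let $f:B\to\mathbb R^M_+$ have continuous concave components. The *max-min resource sharing* problem is

$$(\mathcal P)\qquad \lambda^*=\max\{\lambda(f(x))\mid x\in B\},\qquad \lambda(f)\doteq\min_m f_m,$$

where we assume $\lambda^*>0$. For $\varepsilon\in(0,1)$, problem $\mathcal P_\varepsilon$ asks for a point $x\in B$ with $\lambda(f(x))\ge(1-\varepsilon)\lambda^*$. Let $P$ be the unit simplex in $\mathbb R^M$ and put $\Lambda(p)=\max_{x\in B}p^Tf(x)$. The dual problem $\mathcal D_\varepsilon$ asks for prices $p\in P$ with $\Lambda(p)\le(1+\varepsilon)\lambda^*$.

A decomposition method has access to $B$ through a *block solver* $\mathcal{ABS}(p,t)$, which returns some $\hat x\in B$ with $p^Tf(\hat x)\ge(1-t)\Lambda(p)$. We call $f(\hat x)$ a *column*. As in [2], the method starts with the $M$ calls $\mathcal{ABS}(e_m,1/2)$, and each later call is a *coordination step*. Its output is a convex combination of the returned points.

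Grigoriadis, Khachiyan, Porkolab and Villavicencio [2] solve $\mathcal P_\varepsilon$ and $\mathcal D_\varepsilon$ in $O(M(\varepsilon^{-2}+\ln M))$ steps. Their Algorithm $\mathcal A$ takes its prices from the gradient of a logarithmic potential and moves toward the newest column. They note that $M$ calls are necessary, which leaves the factor $\varepsilon^{-2}$ unexplained. They also ask for an exponential potential method whose bound does not depend on the *width* $\rho=\max_m\Lambda(e_m)/\lambda^*$.

There are two natural ways to try to improve Algorithm $\mathcal A$. One is to choose a better potential. The other is to keep the set $Y$ of all columns received so far and to maximize the potential over $\operatorname{conv}Y$, as in the fully corrective method of Holloway [3]. We study both at once. A coordinator is *corrective* if, at every step, it selects $f\in\operatorname{conv}Y$ and submits prices $p\in P$ such that

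$$(1.1)\qquad p^Ty\le p^Tf\quad\text{for all }y\in Y.$$

It is *monotone* if a better supplied resource never receives a higher price:

$$(1.2)\qquad (p_m-p_n)(f_m-f_n)\le0\quad\text{for all }m,n.$$

Subject to these conditions, the coordinator may use randomization, the whole history, and even full knowledge of the instance. The class includes Dantzig–Wolfe decomposition, fully corrective methods for all symmetric concave potentials, and symmetric regularizations of the master problem, such as the entropy regularization of [11]. The potential or regularizer may change at every step.

Our main result is that, for small $\varepsilon$ and $M\ge1/\varepsilon$, the best monotone corrective coordinator takes

$$(1.3)\qquad N=\Theta(M\varepsilon^{-2})$$

steps in the worst case. The logarithmic potential attains the upper bound. The lower bound holds on a linear instance of width at most $M$, for an exact block solver that chooses adversarially among optimal columns. Within this class, therefore, the term $M\ln M$ of [2] can be removed, and the term $M\varepsilon^{-2}$ cannot be improved.

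The choice of potential does matter. For $\varepsilon\le1/256$ and $M\ge\varepsilon^{-2}$, corrective coordinators with exponential prices need at least $(\varepsilon^2M)^{\lfloor1/(128\varepsilon)\rfloor}$ steps in the worst case, however the exponent is tuned. They thus have no width-independent bound polynomial in $M$ and $1/\varepsilon$. Exponential methods that take short steps and discard satisfied constraints do have such bounds [12], but they are not corrective.

Klein and Young [5] proved that $\Omega(\rho\varepsilon^{-2}\ln M)$ calls are necessary for arbitrary coordinators, in a range where this quantity is below about $\sqrt M$. The sparsity bounds for linear optimization oracles [6, 13] are capped by the dimension. The bound (1.3) exceeds the dimension by a factor $\varepsilon^{-2}$. Some restriction on the coordinator is unavoidable here, because a cutting-plane method [10] applied to the dual takes $O(M\ln(M/\varepsilon))$ steps. Bounds beyond the dimension are known for particular methods, notably the zigzagging example of Canon and Cullum [1] for the Frank–Wolfe method and the exponential example for Kelley's method in [8, Section 3.3.2]. Our instance serves for all symmetric potentials simultaneously. It uses a resisting oracle in the sense of [7], and a counter in the tradition of Klee and Minty [4].

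Section 2 proves the upper bound in (1.3). Section 3 builds the counter, and Section 4 derives both lower bounds for corrective coordinators from it. Algorithm $\mathcal A$ is not corrective, and Section 5 shows separately that it needs $\Omega(M\varepsilon^{-2})$ steps. Throughout, $e$ is an all-ones vector, $e_m$ is a unit vector, and $a^+=\max\{a,0\}$.

## 2. Corrective coordinators and the logarithmic potential.

We call a function *symmetric* if it is invariant under permutations of its arguments.

PROPOSITION 1. *Conditions (1.1) and (1.2) hold in each of the following cases.*

*(a) The vector $f$ maximizes a symmetric concave function $\phi$ over $\operatorname{conv}Y$, and $p$ is a positive multiple of a supergradient that satisfies the first-order optimality condition at $f$.*

*(b) The pair $p,f$ is a saddle point of $\min_{p\in P}\max_{f\in\operatorname{conv}Y}\{p^Tf+\psi(p)\}$, where $\psi$ is symmetric.*

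*Proof.* In both cases (1.1) is the optimality condition for $f$. In case (a), exchange $f_m$ and $f_n$ to obtain $\tilde f$. Since $\phi(\tilde f)=\phi(f)$, the supergradient inequality gives $p^T(\tilde f-f)\ge0$, which is (1.2). In case (b), exchanging $p_m$ and $p_n$ preserves $\psi$ and so cannot decrease $p^Tf$. This is again (1.2). □

The potential of [2] is

$$\phi_t(f)=\max_{0<\theta<\lambda(f)}\Big\{\ln\theta+\frac tM\sum_m\ln(f_m-\theta)\Big\}.$$

The maximizer $\theta=\theta(f)$ and the normalized gradient $p\in P$ satisfy

$$(2.1)\qquad p_m=\frac{t\theta}{M(f_m-\theta)},\qquad p^Tf=(1+t)\theta .$$

Its corrective version is most easily analyzed in the dual. Define

$$G(q)=\ln e^Tq+\frac tM\sum_m\ln q_m,\qquad K(Y)=\{q>0\mid q^Ty\le1\text{ for all }y\in Y\}.$$

The initial columns make $K(Y)$ bounded.

**Algorithm $\mathcal C$:**

> $t:=\varepsilon/6$; $Y:=$ the set of initial columns.
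> **repeat**
>   Let $q$ maximize $G$ over $K(Y)$; $p:=q/e^Tq$; $f:=\nabla G(q)/(1+t)$.
>   $\hat f:=f(\mathcal{ABS}(p,t))$; $R:=q^T\hat f$; $Y:=Y\cup\{\hat f\}$.
> **until** $R\le1+t$

At the maximizer, $\nabla G(q)$ is a nonnegative combination of columns with $q^Ty=1$. Since $q^T\nabla G(q)=1+t$, it follows that $f\in\operatorname{conv}Y$ and that (1.1) holds. Also, (2.1) holds with $\theta=1/((1+t)e^Tq)$. Hence $f$ maximizes $\phi_t$ over $\operatorname{conv}Y$, and Algorithm $\mathcal C$ is monotone and corrective. It returns $p$ and the combination $x$ of block solutions that corresponds to $f$. By concavity, $f(x)\ge f$.

LEMMA 1. *If $q,q'$ are consecutive maximizers in Algorithm $\mathcal C$, then $G(q)-G(q')\ge t(\ln R)^2/(4M)$.*

*Proof.* Put $\xi_m=q'_m/q_m$. Since $q'$ was feasible when $q$ was chosen, $\nabla G(q)^T(q'-q)\le0$. Together with the concavity of $\ln e^Tq$, this gives

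$$G(q)-G(q')\ge\frac tM\sum_m(\xi_m-1-\ln\xi_m)\ge\frac t{2M}\sum_m\big((1-\xi_m)^+\big)^2 .$$

Let $\omega_m=q_m\hat f_m$. The $m$th initial column shows that $q_m\Lambda(e_m)\le2$. Thus $\omega_m\le2$ and $\sum\omega_m^2\le2R$. From $q'^T\hat f\le1$ we obtain $\sum\omega_m(1-\xi_m)^+\ge R-1$. By the Cauchy–Schwarz inequality, the last sum in the display is at least $(R-1)^2/(2R)\ge(\ln R)^2/2$. □

THEOREM 1. *For every $\varepsilon\in(0,1)$, Algorithm $\mathcal C$ solves $\mathcal P_\varepsilon$ and $\mathcal D_\varepsilon$ in $O(M\varepsilon^{-2})$ coordination steps.*

*Proof.* At termination, (2.1) gives

$$\Lambda(p)\le\frac{(1+t)^2}{1-t}\lambda(f)\le(1+\varepsilon)\lambda(f).$$

Since $\lambda(f)\le\lambda^*\le\Lambda(p)$, both problems are solved.

Let $G^*=\max\{G(q)\mid q>0,\ \Lambda(q)\le1\}$ and $\Delta=G(q)-G^*\ge0$. At a step with $R>1+t$, comparison with $q/\Lambda(q)$ yields

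$$\Delta\le(1+t)\ln\frac R{1-t}\le3\ln R,$$

where we used $t\le1/6$. By Lemma 1, this step decreases $\Delta$ by at least $\max\{t\Delta^2/(36M),\,t^3/(5M)\}$. The first term shows that $1/\Delta$ grows by at least $t/(36M)$ per step, so that $\Delta\le t$ after $\lceil36M/t^2\rceil$ steps. The second allows at most $5M/t^2$ further nonterminal steps. □

## 3. A counter.

In this section we construct a long sequence of covering inequalities. Each has left side zero at the optimum of the preceding ones, even if the costs are perturbed between steps.

Fix an integer $r\ge2$ and put $D=2r$. Fix also positive integers $L_1,\dots,L_r$, with $L_1$ even, and numbers $\eta_1,\dots,\eta_r\in(0,1/2]$. A *switch* $s$ consists of two indices $a_s,b_s$ and $4D$ further indices, called its *pads*. The counter has $r$ *digits*, and digit $\ell$ consists of $L_\ell$ switches. All switches are disjoint, and $J$ denotes their union.

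A *chain* is a tuple $(s_\ell,s_{\ell+1},\dots,s_r)$, where $1\le\ell\le r$ and $s_j$ belongs to digit $j$. A *cut* is a probability vector $\pi$ on $J$ of one of two kinds.

- The *base cut* of a switch $s$ in digit $\ell$ has weight $1/D$ on $a_s$ and weight $(1-\eta_\ell)/D$ on $b_s$. The remaining weight is spread evenly over the pads of $s$.
- The cut of a chain $(s_\ell,\dots,s_r)$ has weight $1/D$ on each $b_{s_j}$. The remaining weight is spread evenly over the pads of $s_\ell$.

The remaining weight is always at least $1/2$. Hence every positive entry of a cut is at least $1/(8D)$.

The *schedule* first issues all base cuts, one at a time. It then calls $\operatorname{Visit}(s)$ for each switch $s$ of digit $r$.

**Visit$(C)$, for a chain $C=(s_\ell,\dots,s_r)$ with $\ell\ge2$:**

> **if** $\ell>2$ **then** call $\operatorname{Visit}(s,C)$ for each switch $s$ of digit $\ell-1$.
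> **if** $\ell=2$ **then** repeat $L_1/2$ times: choose a switch $s$ of digit 1 not yet chosen in this call, and issue the cut of $(s,C)$.
> Issue the cut of $C$.

Whatever choices are made, the length of the schedule exceeds

$$(3.1)\qquad T=L_1L_2\cdots L_r/2 .$$

For a cost vector $c\in\mathbb R^J$, consider

$$(3.2)\qquad \min\{c^Tv\mid v\ge0,\ \pi^Tv\ge1\text{ for all cuts }\pi\text{ issued so far}\}.$$

For $s$ in digit $\ell$, let $w_s=c_{b_s}-(1-\eta_\ell)c_{a_s}$. This measures the extra cost of satisfying the base cut with $b_s$ in place of $a_s$. We call $c$ *admissible* if:

(A1) $c>0$, and any two costs in one switch have ratio less than 2;

(A2) at least half of the switches of digit 1 have $w_s>0$;

(A3) every switch $s$ of a digit $\ell\ge2$ has $w_s>\sum w_{s'}^+$, where the sum is over all switches $s'$ of lower digits.

LEMMA 2. *Suppose that a proper initial part of the schedule has been issued. If $c$ is admissible and $v$ solves (3.2), then the schedule can be continued with a cut $\pi$ such that $\pi^Tv=0$.*

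*Proof.* If the next cut is a base cut, its indices occur in no issued cut, so $v$ vanishes on them. Assume now that all base cuts have been issued.

We first show that $v$ vanishes on all pads. Suppose that its mean over the pads of $s$ is $\mu>0$. Set these entries to zero, and add $D\mu$ to both $v_{a_s}$ and $v_{b_s}$. Every cut that uses these pads has weight $1/D$ on $a_s$ or on $b_s$, so feasibility is preserved. We have removed a total of $4D\mu$ and added $2D\mu$. By (A1) the cost has decreased, a contradiction.

Put $u_s=v_{b_s}/D$. The inequality of a chain $C$ now reads $\sum_{s\in C}u_s\ge1$. For $s$ in digit $\ell$, the optimal value of $v_{a_s}$ is $D(1-(1-\eta_\ell)u_s)^+$. After this substitution, the cost of $s$ is a function of $u_s$ whose slope equals $Dw_s$ on $[0,1]$ and is at least $Dw_s$ everywhere.

Let $C=(s_\ell,\dots,s_r)$ be the next chain. If $\ell=1$, fewer than $L_1/2$ switches have been chosen in the current call. By (A2) we can then choose $s_1$ with $w_{s_1}>0$.

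Call an issued chain *essential* if it has the form $(s,s_{j+1},\dots,s_r)$ with $j\ge\ell-1$ and $s\notin C$. No issued chain is a tail of $C$, so each has a highest member outside $C$. The tail starting at that member has also been issued: either it is the chain itself, or its call to Visit has ended. Thus the inequalities of the essential chains imply those of all issued chains.

Suppose that $u_{s_i}=\delta>0$ for some member $s_i$ of $C$. Set $u_{s_i}$ to zero. For every switch $s$ of a digit below $i$ with $u_s<1$, replace $u_s$ by $\min\{1,u_s+\delta\}$. An essential chain containing $s_i$ starts in a lower digit, so its inequality still holds. The cost changes by at most $D\delta(-w_{s_i}+\sum w_s^+)$, with the sum taken over the lower digits. This is negative by (A3) or by the choice of $s_1$, a contradiction. Hence $v$ vanishes on the support of the cut of $C$. □

## 4. Lower bounds for corrective coordinators.

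We now embed the counter in a linear instance of $\mathcal P$. Condition (1.1) will force the prices to encode a solution of (3.2), with costs determined by the supplies $f_m$. Put $\gamma=2\varepsilon$ and assume

$$(4.1)\qquad \gamma\le1/(32D).$$

Partition the $M$ constraints into a set $A=\{0\}\cup A'$, where $J\subseteq A'$, and a possibly empty set $Z$. Each $m\in A'$ has a *level* $z_m\ge1$, to be specified later. Set

$$z_0=3\sum_{m\in A'}z_m,\qquad \zeta=\sum_{m\in A}z_m=\tfrac43z_0 .$$

Extend the cuts by zeros to $A$. On $A$, the columns of the instance are

$$y^m=\frac{(1-\gamma)\zeta}{z_m}e_m\quad(m\in A),\qquad y^\pi=\frac\zeta2\Big(\frac{e_0}{z_0}+\sum_{m\in J}\frac{\pi_me_m}{z_m}\Big)\quad(\pi\text{ a cut}),\qquad y^*=e .$$

Every column satisfies $(1-\gamma)\zeta\le z^Ty_A\le\zeta$. If $Z\ne\emptyset$, we require $\zeta\le M/2$. We then give each column a common positive entry on $Z$, chosen so that $e^Ty=M$. In particular, $y^*$ is the all-ones vector.

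Let $B$ be the convex hull of the columns and let $f(x)=x$. Then $\lambda^*\ge1$.

LEMMA 3. *The initial calls can be answered exactly so that $Y=\{y^m\mid m\in A\}$. No convex combination of columns other than $y^*$ solves $\mathcal P_\varepsilon$.*

*Proof.* For $m\in A$, the column $y^m$ has the largest $m$th entry, since $\gamma<1/4$. The column $y^0$ has the smallest sum over $A$, because $z_0$ is the largest level. It therefore has the largest entries on $Z$.

For the second claim, take $q_0=z_0$, $q_m=(1-2\gamma)z_m$ on $A'$, and $q=0$ on $Z$. Then $e^Tq=(1-\varepsilon)\zeta$, while $q^Ty\le(1-2\varepsilon)\zeta$ for every column $y\ne y^*$. Any convex combination of these columns has $\lambda\le(1-2\varepsilon)/(1-\varepsilon)<1-\varepsilon$. □

Consider a step at which $Y$ consists of the $y^m$ and the columns $y^\pi$ of an initial part of the schedule. Let $\bar p$ be the mean price on $Z$, with $\bar p=0$ if $Z=\emptyset$, and put $g=p_A-\bar pe$. Every column satisfies $p^Ty=g^Ty_A+M\bar p$.

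If $g\le0$, then $g^Ty_A\le(1-\gamma)\zeta\max_m(g_m/z_m)$ for every column. In this case some $y^m$ solves the block problem.

Otherwise, let $q$ be the positive multiple of $g$ for which $\max_{y\in Y}q^Ty_A=(1-\gamma)\zeta$. Define $v$ by

$$q_m=z_m(1-\gamma v_m),\qquad m\in A .$$

The columns $y^m$ show that $v\ge0$, and we have

$$(4.2)\qquad \frac{q^Ty^m_A}\zeta=(1-\gamma)(1-\gamma v_m),\qquad \frac{q^Ty^\pi_A}\zeta=1-\frac\gamma2(v_0+\pi^Tv),\qquad \frac{q^Ty^*_A}\zeta\le1-\frac{3\gamma}4v_0 .$$

If $v_0\ge2$, none of these values exceeds $1-\gamma$, so $Y$ again contains an optimal column. We call the step *idle* if $g\le0$ or $v_0\ge2$, and *active* otherwise.

LEMMA 4. *At an active step of a corrective coordinator:*

*(a) every column $y^\pi$ with $\pi^Tv=0$ solves the block problem exactly;*

*(b) the vector $v_J/(2-v_0)$ solves (3.2) for the costs $c_m=z_mf_m$;*

*(c) if $m=0$, or if $m\in A'$ and $f_m>0$, then $v_m\le16D$ and hence $z_m/2\le q_m\le z_m$.*

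*Proof.* Part (a) follows from (4.2), as does the inequality $\pi^Tv\ge2-v_0$ for every issued cut.

By (1.1), $f$ is a convex combination of columns that maximize $q^Ty_A$ over $Y$. These are columns $y^m$ with $v_m=0$ and columns $y^\pi$ with $\pi^Tv=2-v_0$. On $J$, therefore, $c$ is a nonnegative combination of the corresponding vectors $e_m$ and $\pi$. Complementary slackness gives (b).

If $m\in A'$ and $f_m>0$, one of these columns has a positive $m$th entry. Either $v_m=0$, or $\pi_mv_m\le2$ for a cut with $\pi_m\ge1/(8D)$. Together with $v_0<2$ and (4.1), this proves (c). □

Define an exact block solver $\mathcal S$ as follows. It answers the initial calls as in Lemma 3. At an idle step it returns the oldest optimal column in $Y$. At an active step it continues the schedule with a cut $\pi$ such that $\pi^Tv=0$, and returns $y^\pi$. Once this becomes impossible, it returns arbitrary optimal columns. Note that $\mathcal S$ uses only the submitted prices and its own earlier answers.

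Lemmas 2–4 give the following reduction.

(4.3) *If the costs $c_m=z_mf_m$ are admissible at every active step, then a corrective coordinator using $\mathcal S$ cannot solve $\mathcal P_\varepsilon$ within $T$ steps.*

We first apply (4.3) to monotone coordinators. Take $A'=J$ and assume $|J|\le M/16$. Give level $1+j/L_1$ to all indices in the $j$th switch of digit 1, and level 1 to the rest of $J$. Then $\zeta\le8|J|\le M/2$ and $Z\ne\emptyset$. All entries of all columns are at most $M$.

The next lemma contains our only use of (1.2). The constraints in $Z$ confine the supplies on $A$ to an interval of length $O(\varepsilon)$, regardless of the potential. The switches of digit 1 have different levels and must share this interval. Write $\delta_s=|f_{a_s}-f_{b_s}|$.

LEMMA 5. *At an active step of a monotone corrective coordinator on this instance, the numbers $f_m$, $m\in A$, lie in a subinterval of $[1-3\gamma,1+\gamma]$ of length $3\gamma$. Moreover,*

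$$\sum_{s\text{ in digit }1}\delta_s\le3\gamma(1+32D\gamma L_1).$$

*Proof.* Let $h$ be the common value of $f$ on $Z$, and put $h_m=h-f_m$ for $m\in A$. If $f_m>0$, Lemma 4(c) gives $q_m>0$, that is, $p_m>\bar p$. Some index in $Z$ then has a lower price than $m$, and (1.2) yields $f_m\le h$. Thus $h_m\ge0$ for all $m\in A$.

The identity $e^Tf=M$ reads $h=1+M^{-1}\sum_Ah_m$. Using $z^Tf_A\ge(1-\gamma)\zeta$, $\zeta\le M/2$ and $z\ge e$, we obtain

$$\sum_Az_mh_m=h\zeta-z^Tf_A\le\gamma\zeta+\frac\zeta M\sum_Ah_m\le\gamma\zeta+\frac12\sum_Az_mh_m .$$

Hence $\sum_Az_mh_m\le2\gamma\zeta$, which implies $1\le h\le1+\gamma$ and $h_0\le3\gamma$. For $m\in J$ we have $q_0\ge z_0/2>2\ge q_m$, so $f_m\ge f_0$ by (1.2). All supplies on $A$ therefore lie in $[h-3\gamma,h]$.

In particular, these supplies are positive. Lemma 4(c) now gives $q_m\in[z_m-32D\gamma,z_m]$ for all $m\in J$. Split the switches of digit 1 into classes according to their number modulo $\lfloor32D\gamma L_1\rfloor+1$. Within one class, these price intervals are disjoint. By (1.2), the intervals with endpoints $f_{a_s},f_{b_s}$ then have disjoint interiors, so their lengths sum to at most $3\gamma$. Summing over the classes completes the proof. □

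THEOREM 2. *For each integer $k\ge1$ there are constants $c_k,\varepsilon_k>0$ with the following property. If $M^{-k}\le\varepsilon\le\varepsilon_k$, there exist a linear instance of $\mathcal P$ with $M$ constraints and width at most $M$, and an exact block solver, on which every monotone corrective coordinator needs at least*

$$c_k\,\frac M\varepsilon\,\min\Big\{M,\frac1\varepsilon\Big\}$$

*steps to solve $\mathcal P_\varepsilon$. In particular, $\Omega(M\varepsilon^{-2})$ steps are necessary when $1/M\le\varepsilon\le\varepsilon_1$.*

*Proof.* Take $r=k+2$ and $L_r=\lfloor M/(16r(4D+2))\rfloor$. Let $L_1$ be the largest even integer not exceeding $\min\{L_r,1/\gamma\}$, and set

$$L_2=\dots=L_{r-1}=\lfloor\kappa\varepsilon^{-1/k}\rfloor,\qquad \eta_1=\frac{400D\gamma}{L_1},\qquad \eta_{\ell+1}=12L_\ell\eta_\ell .$$

We have $\eta_r\le800D\cdot12^{r-1}\kappa^k$ and $\varepsilon^{-1/k}\le M$. Choose first $\kappa$ and then $\varepsilon_k$ sufficiently small in terms of $k$. Then (4.1) holds, all $\eta_\ell\le1/2$, and $2\le L_\ell\le L_r$ for all $\ell$. In particular, $|J|\le M/16$. The number $T$ in (3.1) has the claimed order, so by (4.3) it remains to check admissibility.

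By Lemma 5, the supplies on $J$ lie in $[3/4,5/4]$. Levels are constant within a switch, so (A1) holds. For $s$ in digit $\ell$,

$$w_s=z_{a_s}(\eta_\ell f_{a_s}+f_{b_s}-f_{a_s}).$$

Since $\gamma L_1\le1$, Lemma 5 bounds the sum of $\delta_s$ over digit 1 by $100D\gamma=L_1\eta_1/4$. At least half of these switches therefore have $\delta_s\le\eta_1/2$, and hence $w_s>0$. This is (A2). The same estimate bounds the sum of $w_s^+$ over digit 1 by $3L_1\eta_1$.

In a digit $\ell\ge2$ we have $\delta_s\le3\gamma\le\eta_\ell/4$, so $\eta_\ell/2\le w_s\le3\eta_\ell/2$. The sum of $w_s^+$ over the digits below $\ell$ is consequently at most

$$3\sum_{j<\ell}L_j\eta_j=\frac14\sum_{j=2}^{\ell}\eta_j<\frac{\eta_\ell}2 .$$

This proves (A3). □

Theorems 1 and 2 establish (1.3). Since $k$ is arbitrary, Theorem 2 also shows that no monotone corrective coordinator has a bound polynomial in $M$ and $\ln(1/\varepsilon)$.

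REMARK 1. Against a deterministic coordinator, a fixed tie-breaking rule suffices. Number the columns in the order in which $\mathcal S$ first returns them, and put all other columns last. Each column introduced at an active step is strictly better than all older ones. Hence the solver that returns the first optimal column reproduces the first $T$ steps.

REMARK 2. Theorem 2 does not cover coordinators that violate (1.1) or (1.2). Examples are methods that solve the master problem inexactly, or stabilize it around earlier prices. For $M=o(1/\varepsilon)$, a gap remains between Theorems 1 and 2.

We next turn to exponential prices. Supplies then vary only logarithmically with prices, so widely separated levels make the costs admissible automatically.

THEOREM 3. *Let $\varepsilon\le1/256$ and $M\ge\varepsilon^{-2}$. There exist a linear instance with $M$ constraints and an exact block solver with the following property. Every corrective coordinator whose prices have the form*

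$$p_m=\frac{\exp(-\alpha f_m)}{\sum_n\exp(-\alpha f_n)},$$

*with $\alpha\ge0$ chosen freely at each step, needs at least $(\varepsilon^2M)^{\lfloor1/(128\varepsilon)\rfloor}$ steps to solve $\mathcal P_\varepsilon$.*

*Proof.* Take $r=\lfloor1/(128\varepsilon)\rfloor$, and let $L_\ell=2\lceil\varepsilon^2M\rceil$ and $\eta_\ell=1/2$ for all $\ell$. Then (4.1) holds, $T\ge(\varepsilon^2M)^r$, and $|J|\le36r^2\varepsilon^2M<M-1$. Let $Z=\emptyset$. Give level $M^{2\ell}$ to the indices of digit $\ell$, and level 1 to those of $A'\setminus J$.

At an active step, $q$ is proportional to $p$. The top digit has at least 36 indices, so $q_0\ge z_0/2\ge54M^{2r}$. Thus $d_m\doteq\ln(q_0/q_m)>3$ for $m\in J$. It follows that $\alpha>0$ and

$$f_m=f_0+d_m/\alpha>0 .$$

Lemma 4(c) gives $z_m/2\le q_m\le z_m$ on $J$. Since $f_0\ge0$, for $m,n\in J$ we have

$$\frac{f_m}{f_n}\le\max\Big\{1,\frac{d_m}{d_n}\Big\}\le1+\frac13\Big|\ln\frac{q_m}{q_n}\Big| .$$

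Within a switch this ratio is less than $5/4$. Hence (A1) holds and $\frac38c_{b_s}\le w_s\le c_{b_s}$, which gives (A2).

Over all of $J$, the ratio is at most $1+\frac13\ln(2M^{2r})\le M$, because $r\le\sqrt M/128$. Let $\mu=\min_{m\in J}f_m$. A switch of digit $\ell$ has $w_s\ge\frac38M^{2\ell}\mu$. There are fewer than $M/18$ switches in lower digits, and each has $w_s\le M^{2\ell-1}\mu$. This proves (A3), and (4.3) applies. □

## 5. A lower bound for the original algorithm.

Algorithm $\mathcal A$ of [2] starts at the mean of the initial block solutions and uses the prices (2.1). Given the new column $\hat f$, it computes

$$R=\frac{p^T\hat f}{p^Tf},\qquad \nu=\frac{R-1}{R+1}.$$

It stops at the current point if $\nu\le t$. Otherwise it moves toward the new block solution, either by exact line search on $\phi_t$ or with the step length

$$(5.1)\qquad \tau=\frac{\sigma(R-1)}{2(R+1)^2},\qquad \sigma\doteq\frac t{M(1+t)}.$$

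This is formula (3.1) of [2], rewritten using (2.1). The basic version has $t=\varepsilon/6$. The scaling version runs in phases, starting with $t\in[1/12,1/6]$ and halving $t$ after each phase. We use two facts from [2]:

- A step increases $\phi_t$ by at least $t\nu^2/(4M)$ [2, Lemma 3].
- If $\nu\le t$, then $\lambda^*\le(1+6t)\lambda(f)$ [2, (2.6)].

Take $M\ge2$, $f(x)=x$ and $B=\{x\ge0\mid e^Tx\le1\}$, so that $\lambda^*=1/M$. Let $\mathcal{ABS}(e_m,1/2)$ return $e_m/2$, as its tolerance permits. Let every later call return an optimal unit vector. As in [1], the difficulty lies in reducing the weight of the starting point. Put

$$\beta=1-e^Tf>0,\qquad u=Mf/\beta,\qquad \bar u=e^Tu/M=1/\beta-1 .$$

Initially $u=e$. A step toward $e_m$ multiplies $\beta$ by $1-\tau$, so it changes only the $m$th entry of $u$, which increases.

LEMMA 6. *After a step toward $e_m$, with either step rule, $u_m\le\bar u+t$.*

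*Proof.* Primes denote values after the step. We claim that $f'_m-\theta'\le\sigma$.

For line search, the optimal step lies in $(0,1)$. Hence $p'_m=p'^Tf'$, and (2.1) gives $f'_m-\theta'=\sigma$.

For (5.1), note that $R=\sigma/(f_m-\theta)>1$, so $\tau\le\sigma(1-1/R)=\sigma-(f_m-\theta)$. The function $\theta(f)$ is nondecreasing and positively homogeneous, whence $\theta'\ge(1-\tau)\theta$. Therefore $f'_m-\theta'\le(1-\tau)(f_m-\theta)+\tau\le\sigma$.

By (2.1), $t\theta'$ is the harmonic mean of the numbers $f'_n-\theta'$. Comparison with their arithmetic mean gives $(1+t)\theta'\le(1-\beta')/M$. Thus

$$Mf'_m\le\frac{1-\beta'+t}{1+t}\le1-\beta'+t\beta',$$

and division by $\beta'$ proves the lemma. □

THEOREM 4. *For all $M\ge2$ and all $\varepsilon$ below an absolute constant, Algorithm $\mathcal A$ needs $\Omega(M\varepsilon^{-2})$ steps to reach a solution of $\mathcal P_\varepsilon$ on this instance. This holds for either step rule, with or without scaling.*

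*Proof.* Let $U=\max_mu_m$. Consider a group of at most $\lfloor M/2\rfloor$ consecutive steps with parameters at most $t$, and suppose that it raises $U$ to $U'$. When $U'$ is first attained, at least half of the entries are still at most $U$. Lemma 6 gives $U'\le(U+U')/2+t$, that is,

$$(5.2)\qquad U'\le U+2t .$$

Initially $U=1$, whereas a solution of $\mathcal P_\varepsilon$ has $\beta\le\varepsilon$ and hence $U\ge1/\varepsilon-1$. For $t=\varepsilon/6$, the claim follows from (5.2).

With scaling, the phase with parameter $t$ starts at a point where $\lambda^*\le(1+12t)\lambda(f)$. By symmetry, concavity and monotonicity, $\phi_t$ is maximized over $B$ at $e/M$. Since

$$\phi_t(f)\ge\phi_t(\lambda(f)e)=\phi_t(e/M)-(1+t)\ln\frac{\lambda^*}{\lambda(f)},$$

the potential can increase by at most $14t$ during this phase. Each move gains at least $t^3/(4M)$, so the phase has at most $56M/t^2$ moves. By (5.2), it raises $U$ by $O(1/t)$.

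For a sufficiently large absolute constant $C$, the phases with $t\ge C\varepsilon$ therefore raise $U$ by at most $1/(4\varepsilon)$ in total. For $\varepsilon\le1/4$, the remaining steps must raise it by at least another $1/(4\varepsilon)$. By (5.2), each group of $\lfloor M/2\rfloor$ such steps contributes at most $2C\varepsilon$. Hence at least $1/(8C\varepsilon^2)$ groups are needed. □

## 6. References

[1] M.D. CANON AND C.D. CULLUM, *A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm*, SIAM Journal on Control 6 (1968), 509–516.

[2] M.D. GRIGORIADIS, L.G. KHACHIYAN, L. PORKOLAB AND J. VILLAVICENCIO, *Approximate max-min resource sharing for structured concave optimization*, Report LCSR-TR-374, Rutgers University, 1999; SIAM Journal on Optimization 11 (2001), 1081–1091. Numbered references are to the report.

[3] C.A. HOLLOWAY, *An extension of the Frank and Wolfe method of feasible directions*, Mathematical Programming 6 (1974), 14–27.

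[4] V. KLEE AND G.J. MINTY, *How good is the simplex algorithm?*, in Inequalities III, Academic Press, New York, 1972, 159–175.

[5] P. KLEIN AND N.E. YOUNG, *On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms*, SIAM Journal on Computing 44 (2015), 1154–1172.

[6] G. LAN, *The complexity of large-scale convex programming under a linear optimization oracle*, arXiv:1309.5550, 2013.

[7] A.S. NEMIROVSKY AND D.B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[8] Y. NESTEROV, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[9] S.A. PLOTKIN, D.B. SHMOYS AND É. TARDOS, *Fast approximation algorithms for fractional packing and covering problems*, Mathematics of Operations Research 20 (1995), 257–301. (Source of the notion of width.)

[10] P.M. VAIDYA, *A new algorithm for minimizing convex functions over convex sets*, Mathematical Programming 73 (1996), 291–341.

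[11] M.K. WARMUTH, K.A. GLOCER AND S.V.N. VISHWANATHAN, *Entropy regularized LPBoost*, Proceedings of Algorithmic Learning Theory, 2008, 256–271.

[12] N.E. YOUNG, *Sequential and parallel algorithms for mixed packing and covering*, Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science, 2001, 538–546.

[13] R. ZHAO, *On the optimal linear minimization oracle complexity of active-hull methods for minimizing convex Hölder smooth functions*, arXiv:2609.34101, 2026.
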